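# WORST-CASE SENSING OF SPARSE COVARIANCE MATRICES: DETERMINISTIC RECOVERY OF ALL ENTRIES OUTSIDE THE HUBS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An $N\times N$ covariance matrix $\mathbf X$ with at most $k$ nonzero entries is to be determined from the $m\times m$ matrix $\mathbf Y=\mathbf{AXA}^*$. Call a row or column of $\mathbf X$ a *hub* if it has more than $\sqrt k$ nonzero entries. We give explicit sensing matrices with $m^2\le k\exp(O((\ln\ln N)^3))$ for which basis pursuit recovers all entries outside the hubs exactly, for **every** such $\mathbf X$. No random signal model is used, and the hubs need not be known. For $k\ge4$, the smallest $m^2$ for which some matrix, explicit or not, has this property is of order $k\ln^2(eN/\sqrt k)$. No decoder can always recover the hubs as well unless $m\ge\min\{N,k/3\}$.

***Index Terms*—** Covariance sketching, Kronecker products, lossless expanders, basis pursuit

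## 1. INTRODUCTION

A zero-mean random vector $\boldsymbol x\in\mathbb C^N$ with covariance matrix $\mathbf X$ is observed through a matrix $\mathbf A\in\mathbb C^{m\times N}$. The covariance matrix of $\mathbf A\boldsymbol x$ is then

$$\mathbf Y=\mathbf{AXA}^*. \tag{1}$$

Suppose that $\mathbf X$ is $k$-sparse, i.e., it has at most $k$ nonzero entries. The standard estimate of $\mathbf X$ from the $m^2$ values in (1) is *basis pursuit*,

$$\min_{\mathbf Z\in\mathbb C^{N\times N}}\ \|\mathbf Z\|_1=\sum_{i,j}|Z_{ij}|\quad\text{subject to}\quad\mathbf{AZA}^*=\mathbf Y. \tag{2}$$

The map (1) is the Kronecker product of $\mathbf A$ and $\overline{\mathbf A}$. Its restricted isometry constants are no better than those of $\mathbf A$ [1], so the usual theory needs $m^2\gtrsim k^2$.

Kaplan, Pohl and Lee [2] therefore turned to the statistical isometry property of [3]. They showed that a sufficient condition for it passes to Kronecker products. For Fourier matrices built from difference sets, they stated that a uniformly random $k$-sparse $\mathbf X$ is determined by $\mathbf Y$ with high probability once $m^2\gtrsim k\log N$ (but see Remark 3). For random supports and phases, this scaling is also available from the theory of incoherent frames [4], and sharp thresholds are now known for many deterministic frames [5]. However, such a random matrix is almost surely not a covariance matrix. Example 1 gives a covariance matrix with $O(m)$ nonzero entries that a sensing matrix of [2] maps to zero.

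Other guarantees restrict the support. Dasarathy et al. [6] treat a fixed $\mathbf X$ with at most $d$ nonzero entries per row and column, using a random $\mathbf A$ with $m=O(\sqrt{dN}\log N)$. Roth et al. [7] obtain uniform guarantees when only a few rows are nonzero and each is sparse.

Here we use neither randomness nor an assumption on the support.

**Definition 1:** *A* hub *of a $k$-sparse matrix is a row or column with more than $\sqrt k$ nonzero entries. A matrix $\mathbf A$ is* $k$-recovering *if, for every $k$-sparse $\mathbf X\in\mathbb C^{N\times N}$, every solution of (2) agrees with $\mathbf X$ in all entries that lie in no hub of $\mathbf X$.*

In particular, a $k$-sparse matrix without hubs is then the unique solution of (2).

**Theorem 1:** *There is an absolute constant $C$ such that the following holds for $N\ge16$ and $4\le k\le N^2$.*

*(a) A $k$-recovering matrix with $m^2\le k\exp(C(\ln\ln N)^3)$ can be computed deterministically in time polynomial in $N$. For each fixed $\alpha>0$, the same holds with $m^2\le k^{1+\alpha}(\ln N)^{C_\alpha}$.*

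*(b) There exists a $k$-recovering matrix with $m^2\le Ck\ln^2(eN/\sqrt k)$.*

*(c) Every $k$-recovering matrix has $m^2\ge\frac1{576}\,k\ln^2(eN/\sqrt k)$.*

*(d) If $m<\min\{N,k/3\}$, then for every $\mathbf A\in\mathbb C^{m\times N}$ two different $k$-sparse covariance matrices give the same $\mathbf Y$.*

Thus the statistical uniqueness statement of [2] is replaced by a worst-case guarantee for an efficient decoder. The price is a second logarithm and the exclusion of the hubs. By (c), basis pursuit cannot avoid the first, and by (d), no decoder can avoid the second. The matrices in (b) are not explicit, and those in (a) do not attain the optimal order. We know of no earlier result, even for random $\mathbf A$, in which (2) remains exact outside unknown hubs at these sketch sizes.

Our matrices come from lossless expanders, whose use for $\ell_1$ recovery of vectors is due to Berinde et al. [8]. Sec. 2 introduces a condition called isolation. Sec. 3 shows that it passes to Kronecker products, with the sparsity levels *multiplied*, and that it keeps the hubs from affecting the other entries. Sec. 4 proves (a) and (b), and Sec. 5 proves (c) and (d).

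## 2. NOTATIONS AND ISOLATION

**General notations** We write $[N]=\{1,\dots,N\}$, $\boldsymbol a_i$ for the columns of $\mathbf A$, and $\boldsymbol e_i$ for the standard basis vectors. For an index set $S$, the vector or matrix $\mathbf Z_S$ equals $\mathbf Z$ on $S$ and zero elsewhere. The norm $\|\cdot\|_1$ is always entrywise. The operator norm $\|\cdot\|_{1\to1}$ is the largest $\ell_1$-norm of a column.

The entry of $\mathbf A\otimes\mathbf B$ in row $(p,q)$ and column $(i,j)$ is $A_{pi}B_{qj}$. So $\mathbf A\otimes\mathbf B$ represents $\mathbf X\mapsto\mathbf{AXB}^{\mathrm T}$, and $\mathbf A\otimes\overline{\mathbf A}$ represents (1).

**Isolation** The *weight* of column $i$ on a set $R$ of rows is $w^A_i(R)=\sum_{p\in R}|A_{pi}|$.

**Definition 2:** *Let all columns of $\mathbf A$ have $\ell_1$-norm at most $1$. A set $T$ of column indices is* $\theta$-isolated *by $\mathbf A$ if there are pairwise disjoint sets of rows $R_i$, $i\in T$, such that*

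**(Is1)** $\ w^A_i(R_i)\ge1-\theta$ *for all $i\in T$,*

**(Is2)** $\ w^A_j\big(\bigcup_{i\in T}R_i\big)\le\theta$ *for all $j\notin T$.*

*We call $\mathbf A$* $(s,\theta)$-isolating *if every set of at most $s$ column indices is $\theta$-isolated.*

*Remark 1:* The sets $R_i$ are a weighted form of the matchings used by Feldman et al. [9] in linear programming decoding. Part (a) of the next lemma is a variant of Tropp's exact recovery condition [10].

**Lemma 2:** *Let $T$ be $\theta$-isolated by $\mathbf A\in\mathbb C^{m\times N}$, with $\theta<1/2$.*

*(a) There is $\mathbf L\in\mathbb C^{N\times m}$, with zero rows outside $T$, such that*

$$\mathbf L\boldsymbol a_i=\boldsymbol e_i\quad(i\in T),\qquad\|\mathbf L\boldsymbol a_j\|_1\le\frac{\theta}{1-2\theta}\quad(j\notin T).$$

*(b) If $\mathbf A\boldsymbol z=0$, then $\|\boldsymbol z_T\|_1\le\frac{\theta}{1-\theta}\|\boldsymbol z\|_1$.*

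*Proof:* Define $\mathbf L_0\in\mathbb C^{T\times m}$ by $[\mathbf L_0]_{ip}=\overline{A_{pi}}/|A_{pi}|$ if $p\in R_i$ and $A_{pi}\ne0$, and by zero otherwise. The $i$-th entry of $\mathbf L_0\boldsymbol a_j$ has modulus at most $w^A_j(R_i)$, and it equals $w^A_i(R_i)$ if $j=i$. Since the $R_i$ are disjoint,

$$\|\mathbf L_0\boldsymbol a_i-\boldsymbol e_i\|_1\le2\big(1-w^A_i(R_i)\big)\le2\theta\quad(i\in T),\qquad\|\mathbf L_0\boldsymbol a_j\|_1\le\theta\quad(j\notin T).$$

Let $\mathbf G$ be the square matrix with columns $\mathbf L_0\boldsymbol a_i$, $i\in T$. Then $\|\mathbf G-\mathbf I\|_{1\to1}\le2\theta$, so $\mathbf G$ is invertible with $\|\mathbf G^{-1}\|_{1\to1}\le(1-2\theta)^{-1}$. Padding $\mathbf G^{-1}\mathbf L_0$ with zero rows gives $\mathbf L$.

If $\mathbf A\boldsymbol z=0$, then $\boldsymbol z_T=-\sum_{j\notin T}z_j\mathbf L\boldsymbol a_j$. Hence $(1-2\theta)\|\boldsymbol z_T\|_1\le\theta(\|\boldsymbol z\|_1-\|\boldsymbol z_T\|_1)$, which is (b). ∎

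## 3. ISOLATING KRONECKER MATRICES

We now determine a large family of sets that are isolated by a Kronecker product of isolating matrices.

**Definition 3:** *A set $S\subset[N]\times[M]$ of matrix positions is* $(s,t)$-spread *if it has at most $s$ elements in each column, at most $t$ in each row, and at most $st$ in total.*

The number of occupied rows and columns is not otherwise restricted. For instance, $st$ diagonal positions form an $(s,t)$-spread set.

**Theorem 3:** *Let $s,t$ be positive integers. Let $\mathbf A\in\mathbb C^{m\times N}$ be $(s,\theta_A)$-isolating and let $\mathbf B\in\mathbb C^{n\times M}$ be $(t,\theta_B)$-isolating.*

*(a) $\overline{\mathbf A}$ is $(s,\theta_A)$-isolating.*

*(b) Every $(s,t)$-spread set is $(2\theta_A+\theta_B)$-isolated by $\mathbf A\otimes\mathbf B$.*

*Proof:* Conjugation does not change the weights, which gives (a). For (b), note that the columns of $\mathbf A\otimes\mathbf B$ have $\ell_1$-norm at most $1$. Let $S$ be $(s,t)$-spread. We apply the hypothesis on $\mathbf A$ to two different partitions of $S$.

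First, partition $S$ by columns. Each set $S^j=\{i:(i,j)\in S\}$ has at most $s$ elements. Let $P_{ij}\subset[m]$, $i\in S^j$, be sets that isolate it.

Second, list the elements of $S$ row by row, and give the $\nu$-th element the color $\nu\bmod t$. Each color class has at most $s$ elements. They lie in different rows, because a row occupies at most $t$ consecutive places in the list. Isolating the first coordinates of each class gives sets $Q_{ij}\subset[m]$, $(i,j)\in S$. These satisfy $w^A_i(Q_{ij})\ge1-\theta_A$ and are disjoint within each class.

Put $U_{ij}=P_{ij}\cap Q_{ij}$ for $(i,j)\in S$. Then

$$w^A_i(U_{ij})\ge w^A_i(P_{ij})+w^A_i(Q_{ij})-1\ge1-2\theta_A. \tag{3}$$

An index $p\in[m]$ lies in at most one set $U_{ij}$ of each color. Therefore

$$T_p=\{j:\ p\in U_{ij}\text{ for some }i\in S^j\}$$

has at most $t$ elements, and it is isolated by $\mathbf B$. Let $V_{pj}\subset[n]$, $j\in T_p$, be the corresponding sets, and let $V_p$ be their union. Define

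$$R_{ij}=\{(p,q):\ p\in U_{ij},\ q\in V_{pj}\},\qquad(i,j)\in S.$$

These sets are disjoint. Indeed, let $(p,q)\in R_{ij}\cap R_{i'j'}$. Then $q\in V_{pj}\cap V_{pj'}$ forces $j=j'$, and then $p\in P_{ij}\cap P_{i'j}$ forces $i=i'$.

To verify (Is1), let $(i,j)\in S$. By (3), the weight of column $(i,j)$ on $R_{ij}$ is

$$\sum_{p\in U_{ij}}|A_{pi}|\,w^B_j(V_{pj})\ \ge\ w^A_i(U_{ij})(1-\theta_B)\ \ge\ 1-2\theta_A-\theta_B.$$

To verify (Is2), let $(i,j)\notin S$. The weight of column $(i,j)$ on the union of all sets $R_{i'j'}$ is

$$\sum_{p:\,j\notin T_p}|A_{pi}|\,w^B_j(V_p)+\sum_{p:\,j\in T_p}|A_{pi}|\,w^B_j(V_p).$$

The first sum is at most $\theta_B$, by (Is2) for the sets $T_p$. Every $p$ in the second sum lies in $\bigcup_{i'\in S^j}P_{i'j}$. Since $i\notin S^j$ and $w^B_j(V_p)\le1$, condition (Is2) for $S^j$ bounds the second sum by $\theta_A$. ∎

*Remark 2:* The conditions in Definition 3 are a counting version of the Slepian–Wolf constraints. Bauwens and Zimand [11] achieve these constraints with expander-type fingerprints, also by partitioning the set of candidates. The disjointness and (Is1) above are a form of their result. Basis pursuit needs (Is2) in addition, because it must control every position outside $S$.

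*Remark 3:* Theorem 3 plays the role of [2, Thm. 3]. There, a matrix with coherence exponent $\eta$ gives a Kronecker product with $m^2$ rows and exponent $\eta/2$. The resulting failure bound contains $(m^2)^{\eta/2}/k=m^\eta/k$, whereas [2, Eq. (5)] has $m^{2\eta}/k$. The Welch bound gives $m^\eta\le2m$ for $m\le N/2$. In that range, the argument of [2] therefore covers only $k=O(m)$.

Theorem 3 and Lemma 2(b) already suffice for matrices without hubs. With hubs, the usual stability estimate leaves an error proportional to their mass. The next theorem removes this term.

**Theorem 4:** *Let $H_1,H_2\subset[N]$ be $\frac1{20}$-isolated by $\mathbf A$, and put $\Omega=([N]\setminus H_1)\times([N]\setminus H_2)$. Let $S\subset\Omega$ be $\frac3{20}$-isolated by $\mathbf A\otimes\overline{\mathbf A}$. Then for every $\mathbf X\in\mathbb C^{N\times N}$, every solution $\widehat{\mathbf X}$ of (2) with $\mathbf Y=\mathbf{AXA}^*$ satisfies*

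$$\|(\widehat{\mathbf X}-\mathbf X)_\Omega\|_1\le5\,\|\mathbf X_{\Omega\setminus S}\|_1. \tag{4}$$

*Proof:* Put $\mathbf Z=\widehat{\mathbf X}-\mathbf X$ and $z=\|\mathbf Z_\Omega\|_1$. We construct a matrix in the kernel of (1) that equals $\mathbf Z$ on $\Omega$ and is small elsewhere.

For $\nu=1,2$, let $\mathbf L_\nu$ be given by Lemma 2(a) for $H_\nu$, and put $\mathbf M_\nu=\mathbf I-\mathbf L_\nu\mathbf A$. If $j\in H_\nu$, then $\mathbf M_\nu\boldsymbol e_j=0$. Otherwise $\mathbf M_\nu\boldsymbol e_j-\boldsymbol e_j$ is supported on $H_\nu$ and has $\ell_1$-norm at most $1/18$. Consequently,

$$\mathbf W=\mathbf M_1\mathbf Z\mathbf M_2^*=\sum_{(i,j)\in\Omega}Z_{ij}\,(\mathbf M_1\boldsymbol e_i)(\mathbf M_2\boldsymbol e_j)^*$$

satisfies, with $\gamma=(19/18)^2$,

$$\mathbf W_\Omega=\mathbf Z_\Omega,\qquad\|\mathbf W\|_1\le\gamma z,\qquad\|\mathbf W_{\Omega^c}\|_1\le(\gamma-1)z. \tag{5}$$

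Moreover, $\mathbf{AM}_\nu=(\mathbf I-\mathbf{AL}_\nu)\mathbf A$, so

$$\mathbf{AWA}^*=(\mathbf I-\mathbf{AL}_1)\,\mathbf{AZA}^*\,(\mathbf I-\mathbf{AL}_2)^*=0.$$

Lemma 2(b), applied to $\mathbf A\otimes\overline{\mathbf A}$ and $S$, now gives

$$\|\mathbf Z_S\|_1=\|\mathbf W_S\|_1\le\tfrac3{17}\gamma z. \tag{6}$$

The matrix $\widehat{\mathbf X}-\mathbf W$ is feasible for (2) and equals $\mathbf X$ on $\Omega$. By the minimality of $\widehat{\mathbf X}$ and by (5),

$$\|\widehat{\mathbf X}_\Omega\|_1+\|\widehat{\mathbf X}_{\Omega^c}\|_1\le\|\widehat{\mathbf X}-\mathbf W\|_1\le\|\mathbf X_\Omega\|_1+\|\widehat{\mathbf X}_{\Omega^c}\|_1+(\gamma-1)z.$$

The terms on $\Omega^c$ cancel, which leaves

$$\|\widehat{\mathbf X}_\Omega\|_1\le\|\mathbf X_\Omega\|_1+(\gamma-1)z. \tag{7}$$

The triangle inequality on $S$ and on $\Omega\setminus S$ gives the lower bound

$$\|\widehat{\mathbf X}_\Omega\|_1\ge\|\mathbf X_\Omega\|_1-2\|\mathbf X_{\Omega\setminus S}\|_1+z-2\|\mathbf Z_S\|_1. \tag{8}$$

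Combining (6)–(8), we get $(2-\frac{23}{17}\gamma)\,z\le2\|\mathbf X_{\Omega\setminus S}\|_1$. Since $2-\frac{23}{17}\gamma=\frac{2713}{5508}>\frac25$, this proves (4). ∎

Together, the two theorems give a condition on $\mathbf A$ alone.

**Corollary 5:** *Let $\mathbf A$ be $(s,\frac1{20})$-isolating. Then (4) holds for all $\mathbf X$, all $H_1,H_2$ of size at most $s$, and all $(s,s)$-spread $S\subset\Omega$. In particular, $\mathbf A$ is $k$-recovering for every $k\le s^2$.*

*Proof:* Theorem 3 supplies the hypothesis on $S$ in Theorem 4. Now let $\mathbf X$ be $k$-sparse, and let $H_1$ and $H_2$ index its hub rows and hub columns. Each set has fewer than $\sqrt k\le s$ elements. The set $S=\operatorname{supp}(\mathbf X)\cap\Omega$ is $(s,s)$-spread, and the right side of (4) vanishes. ∎

The decoder knows none of $H_1$, $H_2$ and $S$. The exceptional rows and columns may even be completely filled with arbitrarily large values.

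*Remark 4:* The estimate extends to noisy data $\mathbf Y=\mathbf{AXA}^*+\mathbf E$. Write $\mathbf Y=\mathbf A'\mathbf X'\mathbf A'^*$ with $\mathbf A'=[\mathbf A,\frac1{20}\mathbf I]$ and the block-diagonal matrix $\mathbf X'=\operatorname{diag}(\mathbf X,400\,\mathbf E)$. All new columns of $\mathbf A'$ and of $\mathbf A'\otimes\overline{\mathbf A'}$ have $\ell_1$-norm at most $\frac1{20}$, so $H_1,H_2,S$ remain isolated. Solve (2) with $\mathbf A'$, and let $\widehat{\mathbf X}$ be the upper left $N\times N$ block of a solution. Under the hypotheses of Corollary 5, Theorem 4 gives

$$\|(\widehat{\mathbf X}-\mathbf X)_\Omega\|_1\le5\|\mathbf X_{\Omega\setminus S}\|_1+2000\|\mathbf E\|_1.$$

## 4. KRONECKER MATRICES WITH WORST-CASE RECOVERY GUARANTEE

To apply Corollary 5, we need isolating matrices with not many more than $s$ rows.

**Definition 4:** *Consider a simple bipartite graph with left vertices $[N]$, right vertices $[m]$ and left degree $D$. Let $\Gamma(T)$ be the set of neighbors of $T\subset[N]$. The graph is a* $(K,\epsilon)$-expander *if $|\Gamma(T)|\ge(1-\epsilon)D|T|$ whenever $|T|\le K$.*

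We use three known results. For $N\ge16$, $1\le K\le N/2$ and $0<\epsilon\le\frac1{40}$, there are $(K,\epsilon)$-expanders of each of the following sizes, where $C_0$ is absolute.

**(E1)** $m\le K\exp\big(C_0\ln^3(\epsilon^{-1}\ln N)\big)$, by [12, Thm. 7.3]; see also [8, Prop. 7].

**(E2)** $m\le K^{1+\alpha}(\epsilon^{-1}\ln N)^{c_\alpha}$ for each fixed $\alpha>0$, by [13, Thm. 1.3].

**(E3)** $m\le C_0\,\epsilon^{-2}K\ln(N/K)$, by the probabilistic method [8, Prop. 6].

The graphs in (E1) and (E2) are computable deterministically in time polynomial in $N$ and $m$.

**Proposition 1:** *Let $\mathbf A\in\mathbb R^{m\times N}$ be the adjacency matrix of a $(2s,\epsilon)$-expander, divided by $D$. Then $\mathbf A$ is $(s,2\epsilon)$-isolating.*

*Proof:* We use the standard closure and peeling arguments for expanders (cf. [9]). Let $1\le|T|\le s$. Start with $T'=T$. As long as some $j\notin T'$ has more than $2\epsilon D$ neighbors in $\Gamma(T')$, add it to $T'$. After $|T|$ additions, we would have $2|T|$ vertices with fewer than

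$$D|T|+(1-2\epsilon)D|T|=(1-\epsilon)D\cdot2|T|$$

neighbors, which is impossible. So the process stops with $|T'|<2s$.

For nonempty $J\subset T'$, counting edges shows that at least $2|\Gamma(J)|-D|J|\ge(1-2\epsilon)D|J|$ right vertices have exactly one neighbor in $J$. Hence some $i\in J$ has at least $(1-2\epsilon)D$ neighbors outside $\Gamma(J\setminus\{i\})$. Call this set of neighbors $R_i$ and delete $i$ from $J$. Repeating this from $J=T'$ gives disjoint sets $R_i\subset\Gamma(\{i\})$ with $w^A_i(R_i)\ge1-2\epsilon$ for all $i\in T'$. This proves (Is1).

Let $R=\bigcup_{i\in T}R_i$. If $j\in T'\setminus T$, then $R$ is disjoint from $R_j$, so $w^A_j(R)\le2\epsilon$. If $j\notin T'$, the same bound follows from $R\subset\Gamma(T')$ and the stopping rule. This proves (Is2). ∎

*Proof of Theorem 1(a) and (b):* Put $s=\lceil\sqrt k\rceil$. If $2s>N/2$, take $\mathbf A=\mathbf I$, which has $m=N<8\sqrt k$. Otherwise apply (E1), (E2) or (E3) with $K=2s$ and $\epsilon=\frac1{40}$. By Proposition 1 and Corollary 5, the resulting matrix is $k$-recovering. Since $\sqrt k\le K\le4\sqrt k$, squaring the bounds on $m$ gives the stated sizes. ∎

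Sometimes the cost lies in the number of correlations computed rather than in the number of rows of $\mathbf A$. Then the hubs can be recovered as well. For random $\mathbf A$, this is possible from $O(k\ln(eN^2/k))$ diagonal entries of $\mathbf Y$ [14]. Theorem 3 gives an explicit counterpart, with a larger count.

**Corollary 6:** *Let $N\ge16$ and $k\le N^2$. One can compute, deterministically in time polynomial in $N$, a matrix $\mathbf A$ (possibly with more than $N$ rows) and a set of $k\exp(O((\ln\ln N)^3))$ positions of $\mathbf Y$ with the following property. If (2) is solved with constraints at these positions only, then for every $\mathbf X$, every solution satisfies*

$$\|\widehat{\mathbf X}-\mathbf X\|_1\le4\min_{|S|\le k}\|\mathbf X_{S^c}\|_1.$$

*Proof:* Put $\ell=\lceil\log_2k\rceil$ and $\theta=1/(15(\ell+1))$. For $0\le\nu\le\ell+1$, let $\mathbf A_\nu$ be a $(2^\nu,\theta)$-isolating matrix from (E1) and Proposition 1, or the identity if $2^{\nu+1}>N/2$. Since $\ell=O(\ln N)$, it has at most $2^\nu\exp(O((\ln\ln N)^3))$ rows. Stack these matrices to form $\mathbf A$, and keep the blocks $\mathbf A_{\ell+1-\nu}\mathbf X\mathbf A_\nu^*$, $0\le\nu\le\ell$, of $\mathbf Y$. Their total size is as claimed.

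Let $|S|\le k$ and $\mathbf Z=\widehat{\mathbf X}-\mathbf X$. For $0\le\nu\le\ell$, let $S_\nu$ be the part of $S$ in those rows that contain more than $2^{\nu-1}$ and at most $2^\nu$ of its elements. There are at most $2^{\ell+1-\nu}$ such rows, so $S_\nu$ is $(2^{\ell+1-\nu},2^\nu)$-spread. By Theorem 3 and Lemma 2(b),

$$\|\mathbf Z_S\|_1=\sum_{\nu=0}^{\ell}\|\mathbf Z_{S_\nu}\|_1\le(\ell+1)\frac{3\theta}{1-3\theta}\|\mathbf Z\|_1\le\tfrac14\|\mathbf Z\|_1.$$

Now use $\|\widehat{\mathbf X}\|_1\le\|\mathbf X\|_1$ and (8) with $\Omega=[N]\times[N]$. ∎

## 5. LOWER BOUNDS AND AN EXAMPLE

We use the following known bound [15, Thm. 10.11]. If $\mathbf B\in\mathbb R^{n\times N}$ and every $2r$-sparse $\boldsymbol u\in\mathbb R^N$ minimizes $\|\boldsymbol z\|_1$ subject to $\mathbf B\boldsymbol z=\mathbf B\boldsymbol u$, then

$$n\ge\frac{r}{\ln9}\,\ln\frac{N}{4r}. \tag{9}$$

*Proof of Theorem 1(c):* Put $r=\lfloor\sqrt k/2\rfloor\ge\sqrt k/4$, and let $\boldsymbol u\in\mathbb C^N$ be $2r$-sparse. The covariance matrix $\boldsymbol{uu}^*$ is $k$-sparse and has no hub, so it solves (2). If $\mathbf A\boldsymbol z=\mathbf A\boldsymbol u$, then $\boldsymbol{zz}^*$ is feasible too, and

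$$\|\boldsymbol u\|_1^2=\|\boldsymbol{uu}^*\|_1\le\|\boldsymbol{zz}^*\|_1=\|\boldsymbol z\|_1^2.$$

In particular, $\mathbf A$ annihilates no nonzero $2r$-sparse vector, so $m\ge2r$. Also, (9) applies with $n=2m$ to the stacked real and imaginary parts of $\mathbf A$. Therefore

$$\frac{\sqrt k}{4}\ln\frac{eN}{\sqrt k}\le r\ln\frac{N}{4r}+r\ln(4e)\le2m\ln9+\frac m2\ln(4e)\le6m.\qquad∎$$

*Proof of Theorem 1(d):* We use a positive semidefinite version of the arrow matrix in [6]. Since $m<N$, there is a vector $\boldsymbol v$ supported on $[m+1]$ with $\mathbf A\boldsymbol v=0$ and $v_i=1$ for some $i$. Put

$$\mathbf X_0=\sum_{j=1}^{m+1}\boldsymbol e_j\boldsymbol e_j^*,\qquad\mathbf X_1=\mathbf X_0+\tau(\boldsymbol e_i\boldsymbol v^*+\boldsymbol v\boldsymbol e_i^*).$$

For small $\tau>0$, these matrices are distinct and positive semidefinite. Each has at most $3m+1\le k$ nonzero entries, and $\mathbf{AX}_0\mathbf A^*=\mathbf{AX}_1\mathbf A^*$. ∎

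Finally, the difference-set construction of [2] does not in general give a worst-case guarantee, even without hubs. The linear dependence used below is known from the study of regular simplices in equiangular frames [16].

*Example 1:* Let $q\ge4$ be a power of $2$ and $N=q^2-1$. Identify $\mathbb Z_N$ with $\mathbb F_{q^2}^\times$ through a generator. The elements of absolute trace $1$ form a difference set $\mathcal K$ of size $m=q^2/2$, the complement of a Singer set. Let $\mathbf A=[e^{2\pi\mathrm i aj/N}]_{a\in\mathcal K,\,j\in\mathbb Z_N}$.

The trace vanishes on $\mathbb F_q$, so $\mathcal K$ contains no multiple of $q+1$. Let $\boldsymbol v$ be the indicator vector of the multiples of $q-1$. Then

$$[\mathbf A\boldsymbol v]_a=\sum_{j=0}^{q}e^{2\pi\mathrm i aj/(q+1)}=0\qquad\text{for all }a\in\mathcal K.$$

The covariance matrix $\mathbf X=\boldsymbol{vv}^*$ has $k=(q+1)^2\le4m$ nonzero entries and no hub. It gives $\mathbf Y=0$, although $m^2\ge k^2/16$.

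## 6. REFERENCES

[1] M. F. Duarte and R. G. Baraniuk, "Kronecker compressive sensing," *IEEE Trans. Image Process.*, vol. 21, no. 2, 2012.

[2] A. Kaplan, V. Pohl, and D. G. Lee, "On compressive sensing of sparse covariance matrices using deterministic sensing matrices," in *Proc. IEEE ICASSP*, 2018.

[3] R. Calderbank, S. Howard, and S. Jafarpour, "Construction of a large class of deterministic sensing matrices that satisfy a statistical isometry property," *IEEE J. Sel. Topics Signal Process.*, vol. 4, no. 2, 2010.

[4] J. A. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmon. Anal.*, vol. 25, 2008; and "Norms of random submatrices and sparse approximation," *C. R. Math.*, vol. 346, 2008.

[5] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[6] G. Dasarathy, P. Shah, B. N. Bhaskar, and R. D. Nowak, "Sketching sparse matrices, covariances, and graphs via tensor products," *IEEE Trans. Inf. Theory*, vol. 61, no. 3, 2015.

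[7] I. Roth, A. Flinth, R. Kueng, J. Eisert, and G. Wunder, "Hierarchical restricted isometry property for Kronecker product measurements," arXiv:1801.10433.

[8] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," arXiv:0804.4666.

[9] J. Feldman, T. Malkin, R. A. Servedio, C. Stein, and M. J. Wainwright, "LP decoding corrects a constant fraction of errors," *IEEE Trans. Inf. Theory*, vol. 53, no. 1, 2007.

[10] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, vol. 50, no. 10, 2004.

[11] B. Bauwens and M. Zimand, "Universal almost optimal compression and Slepian–Wolf coding in probabilistic polynomial time," arXiv:1911.04268.

[12] M. Capalbo, O. Reingold, S. Vadhan, and A. Wigderson, "Randomness conductors and constant-degree lossless expanders," in *Proc. ACM STOC*, 2002, pp. 659–668.

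[13] V. Guruswami, C. Umans, and S. Vadhan, "Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes," *J. ACM*, vol. 56, no. 4, 2009.

[14] Y. Chen, Y. Chi, and A. J. Goldsmith, "Exact and stable covariance estimation from quadratic sampling via convex programming," *IEEE Trans. Inf. Theory*, vol. 61, no. 7, 2015.

[15] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[16] M. Fickus, J. Jasper, E. J. King, and D. G. Mixon, "Equiangular tight frames that contain regular simplices," *Linear Algebra Appl.*, vol. 555, 2018.
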